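# A Sharp Threshold for the Usefulness of Local Steps in Non-Convex Over-Parameterized Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Over-parameterized models are often described by the strong growth condition, which bounds each local stochastic gradient in mean square by $\rho$ times the squared global gradient. For non-convex losses under this condition, the known guarantee for Local SGD depends only on the number $R$ of communication rounds. We ask for which $\rho$ communication is really necessary, and find a sharp threshold at $\rho_c=(n/(n-1))^2$, where $n$ is the number of nodes. Below it, one round suffices for any accuracy. At and above it, every randomized algorithm needs $\Omega(1/\varepsilon^2)$ rounds to find an $\varepsilon$-stationary point, however many local steps it takes. We also resolve the transition. Let $T$ be the number of iterations per node and $\kappa=\max\{0,n-(n-1)\sqrt\rho\}$. For fixed $n$ and bounded $\rho$, the minimax squared gradient norm is $\Theta(1/(R+\kappa T))$ with exact gradients and $\Theta(1/(R+\kappa^2T))$ with stochastic gradients. Local SGD does not benefit from the transition. For every $\rho>1$ it can stall once the stepsize times the number of local steps exceeds order $\ln(1+1/\sqrt{\rho-1})$, and this order is tight.

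## 1 Introduction

Communication is a main cost of training a model on data held by several nodes. Local methods try to reduce it by letting each node take $K$ gradient steps between synchronizations, so that $R$ rounds contain $T=KR$ iterations. The baseline is Minibatch SGD, which spends all $K$ gradients at one point. Local steps are useful when they make the error decay with $T$ rather than with $R$.

Over-parameterization seems favorable to local steps, since all nodes share a solution. Qin, Etesami and Uribe (2024) studied Local SGD in this regime. For convex losses they proved a rate of order $1/(R+c_{\rm sim}T)$, where $c_{\rm sim}\in[0,1]$ measures similarity. For non-convex losses they assumed the strong growth condition (SGC) of Schmidt and Le Roux (2013) and Vaswani et al. (2019), and obtained $O(\rho/R)$. They also gave one instance on which stepsizes above order $1/K$ fail.

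That instance concerns one algorithm and one value of $\rho$. Yet SGC is itself a similarity assumption: at $\rho=1$ all gradients coincide and nothing needs to be communicated. How large must $\rho$ be before communication becomes unavoidable? And what plays the role of $c_{\rm sim}$ without convexity? This paper answers both questions.

### 1.1 Related Works

Carmon et al. (2020) proved the centralized lower bound $\Omega(1/T)$ with a chain whose coordinates must be discovered one at a time. Dividing the links of a chain among nodes goes back to Arjevani and Shamir (2015). Non-convex communication lower bounds of this kind appear in Zhang et al. (2020), Lu and De Sa (2021) and Patel et al. (2022). There, heterogeneity is unrestricted, bounded additively, or bounded through Hessians. We know of no earlier result that locates a threshold in $\rho$ or gives the rates near it.

Woodworth et al. (2021) found the minimax rate of intermittent communication for convex losses and identically distributed data. Novoselov et al. (2026) studied that problem under interpolation. As in Woodworth et al., our optimal method is the better of two simple baselines, and the work lies in the lower bounds.

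For Local SGD under multiplicative bounds on gradient diversity, see Haddadpour and Mahdavi (2019), Koloskova et al. (2020) and Wang et al. (2020). Stepsizes of order $1/(KL\sqrt\rho)$ already occur in that literature, so we claim no novelty for the large-$\rho$ end of Theorem 2.

### 1.2 Contributions and Organization

- We show that the round complexity jumps from $1$ to $\Theta(1/\varepsilon^2)$ exactly at $\rho_c$. The lower bound covers all randomized algorithms, with no span or norm restriction on queries.
- We determine the minimax rate across the transition for every fixed $n$. Local steps begin to help at $K\asymp1/\kappa$ with exact gradients, and at $K\asymp1/\kappa^2$ with noise.
- We determine how long a round of Local SGD can safely be, up to a universal constant, for every $\rho>1$.

**Table 1.** Squared gradient norm for non-convex losses under SGC. The last three rows are for fixed $n$, and for $\rho\le2nK$ when gradients are stochastic.

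| Algorithm | Regime | Rate | Reference |
|---|---|---|---|
| Local SGD | any $\rho$ | $O(\rho/R)$ | Qin et al. (2024) |
| Best possible | $\rho\ge\rho_c$ | $\Theta(1/R)$ | **This work** |
| Best possible | $\rho<\rho_c$, exact | $\Theta(1/(R+\kappa T))$ | **This work** |
| Best possible | $\rho<\rho_c$, stochastic | $\Theta(1/(R+\kappa^2T))$ | **This work** |

The main difficulty is that a hard instance must satisfy SGC at every point, with no loss in the constant. We use gated links in the style of Carmon et al., arranged so that their partial derivatives never cancel. In place of a random rotation, we hide the chain behind blocks of random signs, a device related to Diakonikolas and Guzmán (2020). Below the threshold no node can be kept uninformed, so we let the signs leak slowly. They leak either through a second, finer chain or through biased coins, as in Agarwal et al. (2012).

Section 2 sets up the problem, Section 3 states the upper and lower bounds, and Section 4 concludes. The theorems are proved in Appendix A. We report no experiments.

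## 2 Problem Formulation

There are $n\ge2$ nodes. Starting from $x^0=0$, they seek a stationary point of
$$f(x)=\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}f_i(x,\xi),\qquad x\in\mathbb R^d .$$
We use the assumptions of the non-convex theorem of Qin et al.

**Assumption 1 (Bounded gap, smoothness).** We have $f(x^0)-\inf f\le\Delta$. Each $\nabla f_i(\cdot,\xi)$ is $L$-Lipschitz and has mean $\nabla f_i$.

**Assumption 2 (SGC).** For some $\rho\ge1$, all $x$ and all $i$,
$$\mathbb E\|\nabla f_i(x,\xi)\|^2\le\rho\|\nabla f(x)\|^2 .$$

Gradients are *exact* if $f_i(\cdot,\xi)=f_i$.

**Definition 1.** A *$(K,R)$-algorithm* runs for $R$ rounds, and each node makes $K$ successive queries per round. A query $x$ at node $i$ returns $f_i(x,\xi)$ and $\nabla f_i(x,\xi)$ for a fresh, unobserved sample $\xi$. A query may be any measurable function of a shared random seed, all answers from earlier rounds, and the node's own answers in the current round. The output $\hat x$ may depend on the seed and on all answers.

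The minimax error is
$$\mathcal E=\inf_{\text{algorithms}}\ \sup_{d,\ \text{instances}}\ \mathbb E\|\nabla f(\hat x)\|^2 .$$
We write $\mathcal E_{\rm ex}\le\mathcal E$ for the same quantity over instances with exact gradients.

**Definition 2.** The *critical constant* and the *margin* are
$$\rho_c=\Big(\frac n{n-1}\Big)^2,\qquad \kappa=\max\{0,\ n-(n-1)\sqrt\rho\}.$$

Thus $\kappa=1$ at $\rho=1$, and $\kappa>0$ exactly when $\rho<\rho_c$. Throughout, $c$ and $C$ denote positive universal constants that may change between occurrences.

## 3 Convergence of Local Methods

In Local SGD, node $i$ updates $x_i^{t+1}=x_i^t-\eta\nabla f_i(x_i^t,\xi_i^t)$. After every $K$ steps, all iterates are replaced by their mean. We write $\bar x^t$ for the mean at time $t$.

### 3.1 Convergence Rate Analysis

Our first bound comes from Minibatch SGD and from SGD on a single node.

**Theorem 1 (Achievable rates).** Under Assumptions 1 and 2,
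$$\mathcal E\le\min\Big\{\frac{2L\Delta}R\Big(1+\frac\rho{nK}\Big),\ \frac{8L\Delta}{\kappa^2T}\Big\},\qquad
\mathcal E_{\rm ex}\le\min\Big\{\frac{2L\Delta}R,\ \frac{2nL\Delta}{\kappa T}\Big\}.$$

For Local SGD itself we have the following.

**Theorem 2 (Local SGD).** Let Assumptions 1 and 2 hold, and put $\delta=\sqrt{\rho-1}$. If
$$\eta L\le\min\Big\{1,\frac n{5\rho}\Big\}\qquad\text{and}\qquad \eta L(K-1)\le\ln\Big(1+\frac1{2\delta}\Big),$$
then
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\bar x^t)\|^2\le\frac{4\Delta}{\eta T}.$$

This range contains the stepsizes $\eta\le1/(3KL\rho)$, $K\ge2$, of Qin et al. The permitted length of a round grows logarithmically as $\rho\to1$.

### 3.2 Lower Bounds for the Convergence Rate

Our main result is that Theorem 1 has the correct threshold and the correct powers of $\kappa$.

**Theorem 3 (All algorithms).** Let $\nu=\min\{n,\rho/(\rho-1)\}$. For all $n\ge2$, $\rho\ge1$ and $K,R\ge1$,
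$$\mathcal E\ge\frac{cL\Delta}{\min\{T,\ \nu(R+\kappa^2T)\}},\qquad
\mathcal E_{\rm ex}\ge\frac{cL\Delta}{\min\{T,\ \nu(R+\kappa T)\}}.$$

Together, Theorems 1 and 3 give
$$\mathcal E_{\rm ex}\asymp\frac{L\Delta}{R+\kappa T}\quad\text{for all }\rho,\qquad\qquad
\mathcal E\asymp\frac{L\Delta}{R+\kappa^2T}\quad\text{for }\rho\le2nK .$$
The implied constants depend only on $n$. They are independent of $n$ when either $\rho-1$ or $\kappa$ is bounded away from zero.

Consider the target $\mathbb E\|\nabla f(\hat x)\|^2\le\varepsilon^2$. If $\rho<\rho_c$, one sufficiently long round reaches it. If $\rho\ge\rho_c$, at least $cL\Delta/(\nu\varepsilon^2)$ rounds are needed for every $K$. In the hard instance for the latter claim, the local losses are non-negative, and they all vanish at the only stationary point of $f$. The obstruction therefore persists under exact interpolation and without spurious minima.

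Next we show that the second condition of Theorem 2 is needed, even below $\rho_c$.

**Proposition 1 (Local SGD).** Let $n$ be even and $\rho>1$. There is an instance with exact gradients satisfying Assumptions 1 and 2 with the following property. If $\eta\le1/L$ and $\eta L(K-1)\ge C\ln(1+1/\delta)$, then
$$\|\nabla f(\bar x^{rK})\|\ge\tfrac34\|\nabla f(x^0)\|>0\qquad\text{for every }r.$$

*Proof.* Half of the nodes hold $f_+$ and half hold $f_-$. We may translate and rescale the instance freely.

*Case $\rho\ge16$.* Let $b=1-2/\sqrt\rho\ge1/2$, $f_+=Lx^2/2$ and $f_-=-bLx^2/2$, and start at $1$. Then $f=Lx^2/(2\sqrt\rho)$ and SGC holds. With $a=\eta L$, one round multiplies the mean iterate by
$$\frac{(1-a)^K+(1+ba)^K}2\ge1+Ka\Big(\frac{(K-1)a}{16}-\frac1{\sqrt\rho}\Big).$$
This is at least $1$ when $C\ge32$, because $\ln(1+1/\delta)\ge1/(1+\delta)\ge1/(2\sqrt\rho)$.

*Case $1<\rho<16$.* We send the two halves around opposite sides of a hill. Let $\phi(s)=s^2/2$ for $|s|\le1$ and $\phi(s)=|s|-1/2$ otherwise. Let $U$ be even, with $U(6)=0$ and $U'(y)=-\min\{y,1,(6-y)_+\}$ for $y\ge0$. Fix three smooth functions:

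- $\psi$ is even and $[0,1]$-valued, equals $1$ on $[-1,1]$, vanishes for $|y|\ge5$, and has $|\psi'|\le1/2$;
- $\alpha$ is $[0,1]$-valued, equals $1$ for $x\le1/2$, and vanishes for $x\ge3/4$;
- $\beta$ is odd, equals $y$ on $[-1/2,1/2]$, and vanishes for $|y|\ge1$.

With $\tau=c(\rho-1)$ for a small constant $c$, start at $(0,0)$ and set
$$f(x,y)=\phi(x-\psi(y))+U(y),\qquad f_\pm=f\mp\tau\,\alpha(x)\beta(y).$$
On the support of the perturbation, $|\partial_xf|\ge1/4$. Hence $\|\nabla f_\pm\|\le(1+C\tau)\|\nabla f\|\le\sqrt\rho\,\|\nabla f\|$ everywhere. We may take the smoothness bound $L$ to be a universal constant that is at least $4$, so that $\eta\le1/4$.

Suppose a round starts at $(x,0)$ with $x\in[0,1/4]$. On $[0,1]\times[0,\infty)$, a step on $f_+$ adds $\eta$ times the velocity
$$\Big(\psi(y)-x+\tau\alpha'(x)\beta(y),\quad -U'(y)+(x-\psi(y))\psi'(y)+\tau\alpha(x)\beta'(y)\Big).$$
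The perturbation of the first component acts only where $x\in[1/2,3/4]$ and $\psi=1$. So $x$ stays in $[0,1]$ and moves by at most $\eta$ per step. The second component equals $y+\tau\alpha(x)$ for $y\le1/2$, is at least $1/4$ for $y\in[1/2,5]$, and is non-negative for $y\ge5$.

The first $\lceil1/(4\eta)\rceil$ steps start from $x\le1/2$, so they bring $y$ to at least $\tau/4$. Then $y$ grows by a factor of at least $1+\eta$ per step until it reaches $1/2$. It therefore reaches $5$ within $C\ln(2/\tau)/\eta$ steps. From then on each step multiplies $x$ by $1-\eta$, so $x\le1/4$ after $\lceil2/\eta\rceil$ further steps.

Since $\ln(2/\tau)\le C\ln(1+1/\delta)$, all of this happens within the round once the constant in the hypothesis is large enough. The trajectory for $f_-$ is the mirror image in $y$. Averaging thus returns a point $(x',0)$ with $x'\in[0,1/4]$, where $\|\nabla f\|\ge3/4$. Finally, $\|\nabla f(0,0)\|=1$. ∎

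**Remark 1.** The first case extends the example of Qin et al., which has $b=1/2$. Its smallest valid growth constant is $16$, although they state it as $2$. The difference matters here, since $\rho_c=4$ for two nodes.

**Remark 2.** With exact gradients, one may assume only the averaged bound $\frac1n\sum_i\|\nabla f_i\|^2\le\rho\|\nabla f\|^2$. The threshold is then $n/(n-1)$. Below it, $\|\nabla f_1-\nabla f\|^2\le(n-1)(\rho-1)\|\nabla f\|^2$ with a factor less than one, so node 1 can descend alone. At it, the instance of Lemma 1 with singleton groups applies, because $\frac1n\sum_iw_{ij}w_{ik}\le n/(n-1)$.

## 4 Conclusion

For non-convex losses, strong growth removes the need for repeated communication exactly when $\rho<(n/(n-1))^2$. The role of the convex similarity constant is taken by $\kappa$ for exact gradients and by $\kappa^2$ for stochastic ones. Local SGD misses this gain, because averaging can undo the progress of every node.

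Two quantitative questions remain open. Our bounds differ by a factor polynomial in $n$ when $n$ is large and both $\rho-1$ and $\kappa$ are small. We also have not determined the stochastic rate when $\rho\gg nK$.

## A Proof of Theorems

### A.1 Preliminary Propositions

**Proposition 2.** Let Assumption 2 hold with $\kappa>0$, and write $g=\nabla f(x)$ and $g_i=\nabla f_i(x)$. Then
$$\langle g,g_1\rangle\ge\kappa\|g\|^2\qquad\text{and}\qquad 2n\langle g,g_1\rangle\ge\|g_1\|^2+n\kappa\|g\|^2 .$$

*Proof.* Jensen's inequality gives $\|g_i\|\le\sqrt\rho\,\|g\|$. Hence
$$\|ng-g_1\|=\Big\|\sum_{i>1}g_i\Big\|\le(n-\kappa)\|g\|.$$
The first claim follows by Cauchy–Schwarz. For the second, square this inequality and use $2n\kappa-\kappa^2\ge n\kappa$. ∎

**Proposition 3.** Let $(\sigma_k,Y_k)_{k\le W}$ be independent pairs. Suppose $\sigma_k$ is a uniform sign and $Y_k$ has conditional law $\mu_{\sigma_k}$, where $\mathrm{TV}(\mu_+,\mu_-)\le1/4$. Let $x\in\mathbb R^W$ be a function of $Y$ and of independent randomness. Then, with probability at least $1-e^{-W/32}$, at least $W/4$ indices satisfy $\sigma_kx_k\le0$.

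*Proof.* Write $\mu_\pm=\frac34Q+\frac14Q_\pm$, and let $E$ be the set of indices whose observation is drawn from $Q$. Given $E$, $Y$ and the extra randomness, $x$ is fixed and the signs in $E$ are independent and uniform. The count therefore stochastically dominates $\mathrm{Bin}(W,3/8)$. Apply Hoeffding's inequality. ∎

### A.2 Proof of Theorem 1

We use the standard descent argument (see Bottou et al., 2018). A step $x-\eta G$ decreases $f$ in expectation by at least
$$\eta\langle g,\mathbb EG\rangle-\tfrac{L\eta^2}2\,\mathbb E\|G\|^2 .$$
If this is at least $a\|g\|^2$ in each of $m$ steps, a uniformly chosen iterate has error at most $\Delta/(am)$.

For Minibatch SGD, $m=R$, $\mathbb EG=g$ and $\mathbb E\|G\|^2\le b\|g\|^2$. Here $b=1+\rho/(nK)$ in general and $b=1$ for exact gradients. The stepsize $1/(bL)$ gives $a=1/(2bL)$.

Now let $\kappa>0$, so that $\rho<4$, and let node 1 take $m=T$ steps alone. By Proposition 2, the stepsize $\kappa/(\rho L)$ gives $a=\kappa^2/(2\rho L)\ge\kappa^2/(8L)$. With exact gradients, the stepsize $1/(nL)$ and the second inequality of Proposition 2 give $a=\kappa/(2nL)$. ∎

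### A.3 Proof of Theorem 2

Define non-negative numbers $e_t,v_t,D_t$ by
$$e_t^2=\mathbb E\|\nabla f(\bar x^t)\|^2,\qquad v_t^2=\frac1n\sum_i\mathbb E\|x_i^t-\bar x^t\|^2,$$
$$D_t^2=\frac1n\sum_i\mathbb E\|\nabla f_i(x_i^t,\xi_i^t)-\nabla f(\bar x^t)\|^2 .$$
SGC implies $\frac1n\sum_i\mathbb E\|\nabla f_i(x,\xi)-\nabla f(x)\|^2\le\delta^2\|\nabla f(x)\|^2$. Smoothness and Minkowski's inequality then give $D_t\le Lv_t+\delta e_t$.

The mean minimizes the mean squared distance. Comparing it with the point $\bar x^t-\eta\nabla f(\bar x^t)$ yields
$$v_{t+1}\le v_t+\eta D_t\le(1+\eta L)v_t+\eta\delta e_t .$$
Since $v_t=0$ at communication times, $Lv_t$ is bounded by the convolution of $(e_t)$ with a non-negative kernel of total mass $\delta((1+\eta L)^{K-1}-1)\le1/2$. By Young's convolution inequality,
$$\sum_tL^2v_t^2\le\tfrac14\sum_te_t^2,\qquad \sum_tD_t^2\le(\tfrac12+\delta)^2\sum_te_t^2\le\tfrac54\rho\sum_te_t^2 .$$

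The averaged stochastic gradient has conditional mean $m_t=\frac1n\sum_i\nabla f_i(x_i^t)$ and expected conditional variance at most $D_t^2/n$. Also $\mathbb E\|m_t-\nabla f(\bar x^t)\|^2\le L^2v_t^2$. Using smoothness, the identity $2\langle g,m\rangle=\|g\|^2+\|m\|^2-\|g-m\|^2$, and $\eta L\le1$, we get
$$\mathbb Ef(\bar x^{t+1})\le\mathbb Ef(\bar x^t)-\frac\eta2\Big(e_t^2-L^2v_t^2-\frac{\eta L}nD_t^2\Big).$$
Summing and using $\eta L\le n/(5\rho)$ gives $\frac\eta4\sum_te_t^2\le\Delta$. ∎

### A.4 Proof of Theorem 3

We build instances with a universal smoothness constant $L_0$ and some gap $\Delta_0$. Rescaling values and arguments to reach $L$ and $\Delta$ preserves SGC. It multiplies squared gradient norms by $L\Delta/(L_0\Delta_0)$.

**Building blocks.** Let $p(t)=\frac12(|t|-1)_+^2$ and
$$u(t)=\begin{cases}1,&t\le-3,\\ 1-(t+3)^2/8,&-3\le t\le-1,\\ (1-t)^2/8,&-1\le t\le1,\\ 0,&t\ge1.\end{cases}$$
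Checking each interval gives
$$u'^2\le u/2,\qquad(|u'|+|p'|)^2\ge u/4,\qquad u(t)\ge1/8\ \text{ for }t\le0. \tag{1}$$

The variable $x$ has $N$ blocks of $W=\lceil32\ln(2N(nT+1))\rceil$ coordinates each. Given signs $\sigma\in\{\pm1\}^{N\times W}$, put $y_{lk}=\sigma_{lk}x_{lk}$ and
$$a_0=0,\qquad a_l=\frac1W\sum_ku(y_{lk})\in[0,1],\qquad P_l=\sum_kp(x_{lk}).$$
Note that $P_l$ does not depend on $\sigma$.

Fix a smooth non-increasing *gate* $\Psi$, equal to $1$ on $(-\infty,1/64]$ and to $0$ on $[1/32,\infty)$. Define
$$h(a,b)=2-\Psi(a)(2-b),\qquad H_l=W\,h(a_{l-1},a_l)+P_l .$$
For $b\in[0,1]$ we have $0\le h\le2$, $\ \partial_ah\ge|\Psi'(a)|$ and $\partial_bh=\Psi(a)\ge0$.

**No cancellation.** Call a function *aligned* if it has the form $F(a_1,\dots,a_N)+\sum_lb_lP_l$, with $F$ non-decreasing in each argument and all $b_l\ge0$. Its derivative in $y_{lk}$ is non-positive when $y_{lk}\le1$. It is non-negative when $y_{lk}\ge1$, because $u'$ vanishes there.

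So adding one aligned function to another never reduces the absolute value of a partial derivative. Moreover, gradients of aligned functions have non-negative inner products. Expanding squares, for aligned $\phi_j$ and weights $0\le w_j\le B$,
$$\Big\|\sum_jw_j\nabla\phi_j\Big\|^2\le B^2\Big\|\sum_j\nabla\phi_j\Big\|^2-\sum_j(B^2-w_j^2)\|\nabla\phi_j\|^2 . \tag{2}$$
Write $\nabla_l$ for the gradient in block $l$. For $l'\ne l$, (1) gives
$$\big\|\nabla_l\big(Wh(a_{l'},a_l)+P_l\big)\big\|^2\ge\Psi(a_{l'})^2\,Wa_l/4 . \tag{3}$$

**Smoothness.** The $P_l$ are $1$-smooth. Every other term below has the form $V\,F(b_1,b_2,b_3)$, where $F$ has bounded first and second derivatives on the relevant range. Each $b_j$ is an average, over $V$ coordinates, of bounded one-variable functions with bounded, Lipschitz derivatives. Thus $\|\nabla b_j\|\le C/\sqrt V$ and $\nabla b_j$ is $(C/V)$-Lipschitz, so the term is $C$-smooth. Each coordinate occurs in boundedly many terms, with weights at most $2$. Hence $L_0$ is universal.

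**Censored runs.** Draw $\sigma$ uniformly. For each query we will name a set of gates, determined by the node and the time. The *censored run* answers that query with those gates replaced by the zero function.

Call a block *hidden* from a query, or from the output, if in the censored run that point depends on the block's signs at most as Proposition 3 allows. By (1) and a union bound, with probability at least $1/2$ we have $a_l\ge1/32$ at every query and at the output, for every block $l$ hidden from it. Call this the *good event*.

In each construction, the good event forces every censored gate to have zero value and zero gradient at the queried point. By induction on the queries, the true run with the same seed and samples then equals the censored run. A lower bound averaged over $\sigma$ holds for some fixed $\sigma$.

**Weights.** Let
$$B=\min\{\sqrt\rho,2\},\qquad s=\max\{1,\lfloor n(1-1/B)\rfloor\},\qquad q=\lceil n/s\rceil.$$
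Since $s\ge\frac n2(1-1/B)$, we have $q\le5\nu$. Partition the nodes into groups $I_1,\dots,I_q$ of size at most $s$, and extend periodically by $I_{j+q}=I_j$. If $\kappa>0$, the groups are singletons and $q=n$. Set
$$w_{ij}=\kappa\quad(i\in I_j),\qquad w_{ij}=\frac{n-\kappa|I_j|}{n-|I_j|}\quad(i\notin I_j).$$
Then $\frac1n\sum_iw_{ij}=1$ and $0\le w_{ij}\le B$. For node $i$ in round $r\in\{0,\dots,R-1\}$, let $J$ denote the unique index in $(rq,(r+1)q]$ with $i\in I_J$.

We first treat identical nodes and the case $\rho\ge\rho_c$.

**Lemma 1.** We always have $\mathcal E_{\rm ex}\ge cL\Delta/T$. If $\kappa=0$, then $\mathcal E_{\rm ex}\ge cL\Delta/(qR)$.

*Proof.* Let $f=\sum_{j\le N}H_j$, so that $f\ge0$ and $f(0)\le2NW$. Suppose $a_N\ge1/32$. The first $j$ with $a_j>1/64$ has $\Psi(a_{j-1})=1$, so (3) gives
$$\|\nabla f\|^2\ge W/256 . \tag{4}$$
It therefore suffices to hide block $N$ from the output. This yields the bound $cL\Delta/N$.

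For the first claim, take $f_i=f$ and $N=T+1$. At each node's $t$-th query, censor $\Psi(a_l)$ for $l\ge t$. The answer involves only the signs of blocks up to $t$. By induction, the $t$-th query is independent of the signs of blocks $l\ge t$, and the output is independent of those of block $N$.

For the second claim, take $f_i=\sum_jw_{ij}H_j$ and $N=qR+1$. SGC follows from (2). For node $i$ in round $r$, censor $\Psi(a_l)$ for $l\ge J$. Since $w_{iJ}=0$, its answers involve only the signs of blocks before $J$. By induction, the answers of earlier rounds involve only blocks up to $rq<J$. So all blocks $l\ge J$ are hidden from the node's queries, and block $N$ is hidden from the output. ∎

By (3) and induction on $j$, a stationary point of this $f$ has all $a_j=0$, and then all $P_j=0$. So it equals $\sigma$, where every $f_i$ vanishes, as claimed in Section 3.2.

Below the threshold, node $i$ sees link $J$ with weight $\kappa$. The next lemma masks this signal with noise.

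**Lemma 2.** There is a universal $c_0>0$ such that $0<\kappa^2K\le c_0$ implies $\mathcal E\ge cL\Delta/(qR)$.

*Proof.* Keep $N=qR+1$ and $f_i=\sum_jw_{ij}H_j$. Let $u_{\rm e}$ and $u_{\rm o}$ be the even and odd parts of $u$, so that $|u_{\rm o}|,|u_{\rm o}'|\le1/2$. Let $\lambda\le1/2$ be a constant fixed below, and take $c_0\le\lambda^2/16$.

Given $\sigma$, a sample consists of independent coins $\xi_{jk}\in\{\pm\lambda\}$ with means $\kappa\sigma_{jk}$. Define
$$Z_j=\Psi(a_{j-1})\big(1-\Psi(a_j)\big)\sum_k(\xi_{jk}-\kappa\sigma_{jk})\,u_{\rm o}(x_{jk}),$$
$$f_i(x,\xi)=f_i(x)+\sum_{j:\,i\in I_j}Z_j .$$

*Strong growth.* The sum inside $Z_j$ has absolute value at most $\lambda W$. In block $j-1$, each partial derivative of $Z_j$ is therefore at most $\lambda$ times that of $H_j$ in absolute value, because $\partial_ah\ge|\Psi'|$. In block $j$, the partial derivatives of $Z_j$ vanish if $a_j\le1/64$. Otherwise they are at most $C\lambda\Psi(a_{j-1})$ in absolute value. With (3), this gives $\|\nabla Z_j\|\le C\lambda\|\nabla H_j\|$.

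Fix $\lambda$ so that $C\lambda\le1/2$. The $\nabla Z_j$ are independent and centered, so (2) gives
$$\mathbb E\|\nabla f_i(x,\xi)\|^2\le B^2\|\nabla f\|^2-\sum_{j:\,i\in I_j}\big(B^2-\kappa^2-\tfrac14\big)\|\nabla H_j\|^2\le\rho\|\nabla f\|^2 .$$

*Hiding.* Again censor $\Psi(a_l)$ for $l\ge J$. Since $u(\sigma t)=u_{\rm e}(t)+\sigma u_{\rm o}(t)$, the term $\kappa H_J+Z_J$ becomes
$$\kappa P_J+2\kappa W+\Psi(a_{J-1})\sum_k\big(\kappa u_{\rm e}(x_{Jk})+\xi_{Jk}u_{\rm o}(x_{Jk})-2\kappa\big).$$
This involves the signs of block $J$ only through the coins, and later terms involve no signs or coins. By induction, earlier rounds involve only the signs and coins of blocks up to $rq$. So a query is independent of the signs of blocks after $J$, and depends on each $\sigma_{Jk}$ only through $K$ coins.

The two possible laws of these $K$ coins have Hellinger affinity $(1-\kappa^2/\lambda^2)^{K/2}$. Hence
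$$\mathrm{TV}^2\le1-(1-\kappa^2/\lambda^2)^K\le K\kappa^2/\lambda^2\le1/16 .$$
All blocks $l\ge J$ are thus hidden from the query, and block $N$ is hidden from the output. Now apply (4). ∎

With exact gradients a weak link would reveal its signs at once. We instead remove the link and give every node a slow detour.

**Lemma 3.** After decreasing $c_0$ if necessary, $0<\kappa K\le c_0$ implies $\mathcal E_{\rm ex}\ge cL\Delta/(qR)$.

*Proof.* Here $q=n$. Take $m=nR+1$ consecutive *segments* of $M=2K$ blocks each, so that $N=mM$. Let $A_j$ be the mean of $a_l$ over segment $j$. Segment $0$ consists of the fictitious block $a_0=0$, so $A_0=0$. Define
$$S=\sum_{l=1}^NH_l+W\sum_{l=1}^{N-1}h(a_{l+1},a_l),\qquad G_j=MW\,h(2A_{j-1},A_j),$$
$$f_i=S+\frac n{n-1}\sum_{j:\,i\notin I_j}G_j .$$
Then $f=S+G$ with $G=\sum_{j\le m}G_j$. All these functions are aligned and non-negative, and $f(0)\le6mMW$.

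*Strong growth.* We claim that $\|\nabla G\|^2\le CM\|\nabla S\|^2$. Write $\nabla_{(j)}$ for the gradient in segment $j$, with $\nabla_{(0)}=0$. Each partial derivative of $G$ is at most $C|u'(y_{lk})|$ in absolute value, so (1) gives
$$\|\nabla_{(j)}G\|^2\le CMWA_j .$$
Moreover, $\nabla_{(j)}G=0$ unless $\min\{A_{j-1},A_j\}<1/64$. In that case some block of segments $j-1$ and $j$ has $a_l\le1/64$, and there are two possibilities.

- All blocks of these two segments have $a_l\le1/64$. Then (3) gives $\|\nabla_{(j)}S\|^2\ge MWA_j/4$.
- Two adjacent blocks among them satisfy $a_{l'}\le1/64<a_l$. Since $S$ has links in both directions, (3) gives $\|\nabla_lS\|^2\ge W/256\ge WA_j/256$.

Either way,
$$\|\nabla_{(j)}G\|^2\le CM\big(\|\nabla_{(j-1)}S\|^2+\|\nabla_{(j)}S\|^2\big).$$
Summing over $j$ proves the claim.

It follows that $\|\nabla f\|^2\le C_1K\|\nabla S\|^2$ for a universal $C_1$. Applying (2) with weight bound $n/(n-1)$,
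$$\|\nabla f_i\|^2\le\rho_c\|\nabla f\|^2-(\rho_c-1)\|\nabla S\|^2\le\Big(\rho_c-\frac{\rho_c-1}{C_1K}\Big)\|\nabla f\|^2 .$$
On the other hand,
$$\frac{\rho_c-\rho}{\rho_c-1}=\frac{n^2-(n-\kappa)^2}{2n-1}\le2\kappa .$$
So SGC holds with constant $\rho$ once $c_0\le1/(2C_1)$.

*Hiding.* At the $k$-th query of node $i$ in round $r$, put $l_0=(J-1)M+k$. Censor $\Psi(a_l)$ for $l\ge l_0$ and $\Psi(2A_j)$ for $j\ge J$. As $G_J$ is absent from $f_i$, the answer involves only the signs of blocks up to $l_0$.

By induction, all blocks $l\ge l_0$ are hidden from this query, and segment $m$ is hidden from the output. Since $k\le K$, the hidden blocks include more than half of segment $J$. On the good event, $2A_j\ge1/32$ for all $j\ge J$, so every censored gate vanishes together with its gradient.

*Error.* On the good event the output has $A_m\ge1/32$. The first $j$ with $A_j>1/128$ has $\Psi(2A_{j-1})=1$. Keeping only $G_j$ and the $P_l$ of segment $j$, (1) gives
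$$\|\nabla f\|^2\ge MWA_j/4\ge MW/512 .$$
Rescaling yields the bound $cL\Delta/m$. ∎

It remains to remove the restrictions on $K$. Lemma 1 gives the bound $cL\Delta/T$ and settles the case $\kappa=0$. For $\kappa>0$, let $\gamma=\kappa^2$ for stochastic gradients and $\gamma=\kappa$ for exact ones. If $\gamma>c_0$, the bound $cL\Delta/T$ already implies the theorem.

Otherwise let $K'=\lfloor c_0/\gamma\rfloor\ge c_0/(2\gamma)$. Extra communication can only help. So, after padding with unused queries, a $(K,R)$-algorithm is a $(K',R')$-algorithm with
$$R'=R\lceil K/K'\rceil\le R+2\gamma T/c_0 .$$
Lemma 2 or Lemma 3 now gives the lower bound $cL\Delta/(qR')$. Since $q\le5\nu$, this is at least $cL\Delta/(\nu(R+\gamma T))$, which proves Theorem 3. ∎
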